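# Pricing Substitute Goods under Additive Demand: Short Proofs of Supermodularity and the Minimum Cut Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns choosing the prices of many products so as to maximize gross profit. Ito and Fujimaki considered demands that are sums of functions of the individual prices, with all goods being substitutes. They showed that the profit is then supermodular, and that one minimum cut maximizes it over finite lists of candidate prices. We give shorter, self-contained proofs of both facts under the same assumptions. Supermodularity comes from one observation: sorting the price tags of two stores preserves the total sales of each product and moves sales toward its higher price. The network is read off from one identity for the profit, without passing through binary quadratic programming.

## 1 Introduction

The price of one product affects the demand for others, so a retailer has to set its prices jointly. With $M$ products and $K$ candidate prices for each, there are $K^M$ strategies. Ito and Fujimaki [6] found a tractable case. Suppose that demand is additive in the prices and that raising one price never lowers the demand for another product. Their main result is that the gross profit is then supermodular and can be maximized exactly by a minimum cut.

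Their proof of supermodularity splits the profit into $M(M-1)$ bivariate terms and $M$ univariate terms, and examines the possible orderings of the prices in each bivariate term. Their reduction to minimum cut builds a constrained binary quadratic program, quotes a graph representation of its objective, and then adds the constraints to the graph.

The aim of this paper is to remove these intermediate steps. We make two contributions.

First, we prove supermodularity by counting sales. Imagine two stores with different price lists, and exchange tags so that the first store has the higher tag for every product. By additivity, each product sells the same total quantity as before. At least as much of it sells at the higher tag, since the competing products in that store have not become cheaper. Hence the combined profit does not fall. This is the entire argument, and it needs no decomposition into pairs, no case analysis and no criterion for supermodularity beyond the definition.

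Second, we write down the network directly, with the same number of vertices as in [6]. Each interaction in the profit is a product of two differences, and telescoping both factors turns it into the weight of a cut.

The results themselves are those of [6], and the original proofs are already elementary. What we offer is a shorter route to them. The only outside result we use is the running time of a minimum cut algorithm.

## 2 Literature review

Supermodularity is commonly verified with Topkis's theorem [10], which reduces it, on a finite product of chains, to increasing differences in each pair of variables. This is the usual approach in price competition [8]. It also gives a quick proof in our setting, but only once that theorem has been established. The inequality behind that proof, the proof in [6] and ours is the two-term rearrangement inequality [4]. We have not seen the two-store argument in print, although it is elementary enough to be folklore. In later work on pricing, Cohen, Kalas and Perakis [2] solve an unconstrained promotion problem with substitutable items and two price levels by linear programming.

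Cut representations of submodular binary quadratic functions are classical; see [7]. The shape of our network, one path per variable protected by infinite reverse edges, is taken from Ishikawa [5]. Schlesinger and Flach [9] extended this approach to all submodular pairwise objectives; see also [1, Section 2.1]. Our network is an instance of these constructions, and its cross weights are the negatives of the coefficients in [6, Eq. (8)]. We verify it directly, using the product form of the profit in place of the general transformation.

## 3 Price optimization and supermodularity of gross profit

Product $i\in\{1,\dots,M\}$ has a unit cost $c_i$ and a price $p_i\in\mathcal P_i=\{P_{i1}<\dots<P_{iK}\}\subset\mathbb R$. The demands and the gross profit are

$$q_i(\mathbf p)=g_i+\sum_{j=1}^M f_{ij}(p_j),\qquad \ell(\mathbf p)=\sum_{i=1}^M(p_i-c_i)\,q_i(\mathbf p).\tag{1}$$

Here the $f_{ij}$ are arbitrary real functions, and the constant $g_i$ collects the effects of the fixed external variables of [6]. The problem is

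$$\text{Maximize}\quad \ell(\mathbf p)\quad\text{subject to}\quad \mathbf p\in\mathcal P_1\times\dots\times\mathcal P_M.\tag{2}$$

**Definition 1** (Substitute-goods property [6]). Model (1) has the *substitute-goods property* if $f_{ij}$ is non-decreasing whenever $i\ne j$.

We assume nothing about the own-price terms $f_{ii}$, or about the signs of demands and margins. Write $\vee$ and $\wedge$ for the coordinatewise maximum and minimum.

**Proposition 2** ([6, Proposition 2]). *If model (1) has the substitute-goods property, then $\ell$ is supermodular.¹ That is, all price vectors $\mathbf p,\mathbf p'$ satisfy*

$$\ell(\mathbf p)+\ell(\mathbf p')\le \ell(\mathbf p\vee\mathbf p')+\ell(\mathbf p\wedge\mathbf p').$$

The proof in the Appendix is the two-store argument of Section 1 written in symbols.

## 4 Network for profit maximization

### 4.1 Product form of the profit

For $i\neq j$, let $d_{ij}(y)$ be the demand that product $i$ loses when the price of $j$ is lowered from $P_{jK}$ to $y$. Let $\bar q_i(y)$ be the demand for $i$ at price $y$ when all other prices are at their highest. Thus

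$$d_{ij}(y)=f_{ij}(P_{jK})-f_{ij}(y),\qquad q_i(\mathbf p)=\bar q_i(p_i)-\sum_{j\ne i}d_{ij}(p_j).$$

Substitute this into (1), and write $p_i-c_i=(p_i-P_{i1})+(P_{i1}-c_i)$ in front of each $d_{ij}$. We obtain

$$-\ell(\mathbf p)=\sum_{i}\theta_i(p_i)+\sum_{i\ne j}(p_i-P_{i1})\,d_{ij}(p_j),\tag{3}$$

where the second sum is over ordered pairs and²

$$\theta_i(y)=-(y-c_i)\,\bar q_i(y)+\sum_{j\ne i}(P_{j1}-c_j)\,d_{ji}(y).$$

### 4.2 Minimum cut under the substitute-goods property

Put $B=\max_{i,k}|\theta_i(P_{ik})|$. The directed graph $G$ has one path $s=v_{i0},v_{i1},\dots,v_{iK}=t$ for each product $i$, and these paths share only $s$ and $t$. There are two kinds of edges.

* **Path edges.** For $1\le k\le K$, the edge $(v_{i,k-1},v_{ik})$ has weight $B+\theta_i(P_{ik})$, and its reverse has weight $\infty$.
* **Cross edges.** For $i\ne j$ and $1\le k,l<K$, the edge $(v_{ik},v_{jl})$ has weight
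$$(P_{i,k+1}-P_{ik})\bigl(f_{ij}(P_{j,l+1})-f_{ij}(P_{jl})\bigr).$$

A *cut* is a vertex set $U$ that contains $s$ but not $t$. Its *value* is the total weight of the edges leaving it.

**Proposition 3** (cf. [6, Section 4.2]). *If model (1) has the substitute-goods property, then all weights of $G$ are non-negative. The cuts of finite value correspond bijectively to the feasible price vectors, and the cut corresponding to $\mathbf p$ has value $MB-\ell(\mathbf p)$. Hence a minimum cut of $G$ solves (2).*

*Proof.* The weights are non-negative by the choice of $B$ and Definition 1. A cut has finite value exactly when no reverse edge leaves it. This means that it meets each path in an initial segment $v_{i0},\dots,v_{i,k_i-1}$ with $1\le k_i\le K$. Associate with this cut the prices $p_i=P_{i,k_i}$.

Exactly one edge of path $i$ leaves the cut, and its weight is $B+\theta_i(p_i)$. The cross edge $(v_{ik},v_{jl})$ leaves the cut exactly when $k<k_i$ and $l\ge k_j$. The cross edges from path $i$ to path $j$ therefore contribute

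$$\sum_{k=1}^{k_i-1}(P_{i,k+1}-P_{ik})\cdot\sum_{l=k_j}^{K-1}\bigl(f_{ij}(P_{j,l+1})-f_{ij}(P_{jl})\bigr)=(p_i-P_{i1})\,d_{ij}(p_j).$$

By (3), the total is $MB-\ell(\mathbf p)$. ∎

The resulting procedure is as follows.

> **Algorithm 1** Exact pricing of substitute goods
>
> **Input:** An instance of (2) with the substitute-goods property.
> **Output:** An optimal price vector.
>
> 1. Build $G$ and find a minimum cut $U$.
> 2. For each $i$, return the price $P_{ik}$, where $v_{ik}$ is the first vertex of path $i$ outside $U$.

The graph has $M(K-1)+2$ vertices. Given the values $f_{ij}(P_{jk})$, it can be built with $O(M^2K^2)$ arithmetic operations. The weight $\infty$ may be replaced by any number exceeding the sum of the finite weights. A minimum cut in an $n$-vertex directed graph with non-negative weights can be found with $O(n^3)$ operations [3], so Algorithm 1 uses $O(M^3K^3)$ operations.

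### 4.3 Relaxation without the substitute-goods property

For general instances, Ito and Fujimaki also prove a supplementary error bound for a relaxation. We include it so that both propositions of [6] are covered. Here the proof is only a condensed form of theirs.

Let $F(\mathbf x)=\mathbf x^\top A\mathbf x+\mathbf b^\top\mathbf x$ on a nonempty set $R\subseteq\{0,1\}^n$, and put $a^+_{uv}=\max\{a_{uv},0\}$. Form $\tilde F$ from $F$ by replacing $x_ux_v$ with $(x_u+x_v-1)/2$ in every term with $a_{uv}>0$.

**Proposition 4** ([6, Proposition 3]). *If $\tilde{\mathbf x}$ minimizes $\tilde F$ on $R$, then $F(\tilde{\mathbf x})\le\min_R F+\frac12\sum_{u,v}a^+_{uv}$.*

## 5 Example

Take two products with zero costs, prices in $\{1,2\}$, and demands $q_1=5-2p_1+p_2$ and $q_2=4+p_1-2p_2$. Then $\theta_1$ takes the values $-4,-6$ and $\theta_2$ takes the values $-3,-4$, so $B=6$. The forward edges weigh $2,0$ on the first path and $3,2$ on the second. Both cross edges weigh $1$.

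| $\mathbf p$ | $(1,1)$ | $(2,1)$ | $(1,2)$ | $(2,2)$ |
|---|---|---|---|---|
| profit | 7 | 8 | 7 | 10 |
| cut value | 5 | 4 | 5 | 2 |

Each column sums to $MB=12$, as Proposition 3 asserts. The inequality $8+7\le10+7$ illustrates Proposition 2.

## 6 Conclusion

For additive demand with the substitute-goods property, we have reproved the supermodularity of gross profit and its exact maximization over finite price lists by one minimum cut. The first fact holds because sorting two price lists preserves total sales and moves them toward the higher prices. The second follows by telescoping the two factors in (3).

## Footnotes

¹ This is the standard convention, and it is the inequality proved in the appendix of [6]. Footnote 2 of [6] prints the definitions of submodular and supermodular the other way round.

² Equation (7) of [6] omits the linear terms that arise from the bivariate parts of the profit. The omission is harmless once they are added to the linear part of the objective. In (3), all univariate terms are contained in the $\theta_i$.

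## Appendix

**Proof of Proposition 2.** Fix a product $i$, and name the two price vectors so that $p_i\ge p_i'$. The combined profit from product $i$ under $\mathbf p$ and $\mathbf p'$ is

$$(p_i'-c_i)\,\underbrace{\bigl(q_i(\mathbf p)+q_i(\mathbf p')\bigr)}_{\text{total sales}}\;+\;(p_i-p_i')\underbrace{q_i(\mathbf p)}_{\text{sales at the higher price}}.$$

Now replace $(\mathbf p,\mathbf p')$ by $(\mathbf p\vee\mathbf p',\mathbf p\wedge\mathbf p')$. This swaps some coordinates between the two vectors and leaves $p_i$ and $p_i'$ in place. The total sales are unchanged, because they consist of the same summands of (1). The sales at the higher price do not decrease, because $\mathbf p\vee\mathbf p'\ge\mathbf p$ and $f_{ij}$ is non-decreasing for $j\ne i$. So the combined profit from product $i$ does not decrease. Summing over $i$ proves the claim. ∎

**Proof of Proposition 4.** For binary variables, $x_ux_v-(x_u+x_v-1)/2$ equals $0$ or $\frac12$. Hence $\tilde F\le F\le\tilde F+\varepsilon$, where $\varepsilon=\frac12\sum_{u,v}a^+_{uv}$. Every $\mathbf x\in R$ therefore satisfies

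$$F(\tilde{\mathbf x})\le\tilde F(\tilde{\mathbf x})+\varepsilon\le\tilde F(\mathbf x)+\varepsilon\le F(\mathbf x)+\varepsilon.\qquad∎$$
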